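\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\e}{\mathbf e}
\newcommand{\cM}{\mathcal M}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}

\title{Hierarchical neural networks have a sharp threshold for accurate retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Hopfield network on Dyson's hierarchical lattice, with decay exponent $\sigma\in(1/2,1)$ and elementary modules of $K$ neurons; $K=1$ is the model of Agliari, Barra, Galluzzi, Guerra, Tantari and Tavani. Their scenario of serial and parallel processing rests on one-sided free-energy bounds, signal-to-noise estimates and simulations. We work directly with the Gibbs measure. For $\sigma$ below $3/4$ and away from it, we prove that the capacity has exact order $K(2\sigma-1)^{-2}$. This holds both for serial retrieval and for parallel retrieval by any fixed number of communities, and parallel states survive for a time exponential in $N^{2-2\sigma}$.
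\newline
For $\sigma\ge3/4$ the scenario fails as soon as three patterns are stored: there is no pure serial phase at any positive noise level, and the retrieval error stays bounded away from zero however large the modules are. Thus $p$ patterns can be retrieved with arbitrary accuracy if and only if $\sigma<3/4$ or $p\le2$.
\end{abstract}

\section{Introduction}

The statistical mechanics of associative memory is best understood in mean field, where no neuron is closer to a given one than any other \cite{AGS}. Once couplings decay with distance, each region of the network sees its own sample of the patterns, and different regions may prefer different memories. Dyson's hierarchical lattice \cite{Dyson} is a natural place to ask whether retrieval survives this competition.

After reviewing earlier work and stating the results, we divide the paper by method. Section 2 uses free-energy bounds, first in a ferromagnetic test case and then for serial and parallel retrieval. Section 3 uses local fields to bound the load. Section 4 shows that the patterns themselves destroy the serial phase when the decay is fast.

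\subsection{Serial and parallel processors beyond mean field}

The hierarchical Hopfield model was introduced in \cite{source,meta,letter}. Those papers establish the thermodynamic limit and, building on \cite{CBG}, give lower bounds on the logarithm of the partition function for serial and parallel trial states. The optimizers solve mean-field equations at a rescaled noise, which suggests retrieval for all $\sigma\in(1/2,1)$. A signal-to-noise computation in \cite{source} estimates the critical load as
\[
P_c(\sigma)=1+\frac{(4^\sigma-1)(16^\sigma-2)}{(16^\sigma-3\cdot4^\sigma+2)^2},
\]
which is of order $(2\sigma-1)^{-2}$. As their authors point out, these bounds do not solve the model. We know of no earlier proof or disproof of retrieval in it with three or more patterns.

The closest rigorous result on Hebbian networks is that of Bovier, Gayrard and Picco \cite{BGP}, who showed that quenched disorder governs the overlap profiles of the one-dimensional Kac--Hopfield model. The value $3/4$ is the Imry--Ma threshold \cite{IM}, at which the interface energy $L^{2-2\sigma}$ equals the fluctuation $L^{1/2}$. It is familiar from long-range random-field ferromagnets \cite{MG,DHM}, and order on the hierarchical lattice in a weak random field was obtained by concentration methods in \cite{OO}. We use the fluctuation argument of Aizenman and Wehr \cite{AW}, and we act on the disorder by a symmetry, as in \cite{DZ}. The difficulty here is that the disorder is discrete and is not conjugate to the overlaps. One has to prove that it distinguishes the memories at all, and for two patterns it does not.

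\subsection{The network and its retrieval capabilities}

Fix $\sigma\in(1/2,1)$, integers $K,p\ge1$ and an inverse noise $\beta\in(0,\infty)$. The \emph{blocks} of level $l\ge0$ are the consecutive intervals of $\mathbb N$ of length $L_l=K2^l$. We write $B_l$ for the first one and $C_l=B_{l+1}\setminus B_l$ for its sibling. The pattern entries $\xi_i^\mu$ are independent uniform signs, and $\xi_i=(\xi_i^1,\dots,\xi_i^p)$. Put
\[
\alpha=2\sigma-1,\quad b_l=2^{-\alpha l},\quad a=\sum_{l\ge1}b_l=\frac1{2^\alpha-1},\quad t_l=\sum_{j>l}b_j=ab_l,
\]
and $W_l=\beta b_lL_l=\beta K2^{(2-2\sigma)l}$. Note that $a>1$ and that $a$ is of order $(2\sigma-1)^{-1}$.

For neurons $S_i=\pm1$, the Mattis overlap of a block is $m_B=|B|^{-1}\sum_{i\in B}\xi_iS_i\in\mathbb R^p$. The Hamiltonian of a block $B$ of level $n$ is
\begin{equation}\label{H}
H_B=-\frac{|B|}2\sum_{l=1}^nb_l\,q_l,
\end{equation}
where $q_l$ is the average of $|m_{B'}|^2$ over the level-$l$ blocks $B'\subset B$. By convexity $q_l$ is nonincreasing in $l$. For $K=1$ this is exactly the model of \cite{source}. Let $Z_B$ and $G_B$ be the partition function and the Gibbs measure of \eqref{H}. We write $G_n=G_{B_n}$ and $N=L_n$, and under $G_B$ we abbreviate $m_B$ to $m$. All parameters stay fixed as $n\to\infty$.

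The \emph{retrieval quality} is
\[
\rho=\sup\{x\ge0:\ G_n(|m|_\infty\ge x)\to1\text{ almost surely}\}.
\]
To describe the response to a stimulus $h\in\mathbb R^p$, let
\[
f(h)=\lim_{n\to\infty}\frac1N\E\log\sum_Se^{-\beta H_{B_n}+Nh\cdot m},\qquad \cM=\partial f(0),\qquad r=\max_{z\in\cM}|z|_1 .
\]
The limit exists because the levels above $l$ contribute at most $\beta pt_l/2$ per neuron. The set $\cM$ of spontaneous overlaps is convex, compact and invariant under signed permutations of the coordinates. We will see that $\rho\le r$. A \emph{pure serial phase} is the case $\rho=r>0$: the Gibbs measure concentrates on the points $\pm r\e_\mu$, where $\e_\mu$ are the coordinate vectors, and these points span $\cM$. This is the low-noise picture given by the mean-field equations \cite{AGS,source}.

For parallel retrieval, split $B_n$ into its $2^M$ blocks $D$ of level $n-M$, called communities. Assign to each a target $\e_D\in\{\pm\e_1,\dots,\pm\e_p\}$ in any way, and set $u_D=1-m_D\cdot\e_D$ and $u=\max_Du_D$.

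\begin{theorem}\label{T1}
In (a) and (b) let $\delta>0$ and $\sigma\le3/4-\delta$.
\begin{itemize}
\item[(a)] For every $\eps>0$ there is $c=c(\delta,\eps)>0$ such that $\rho\ge1-\eps$ whenever $p\le cKa^2$ and $\beta a\ge1/c$.
\item[(b)] For every $M\ge0$ and every $u_0>0$ small enough in terms of $M$, there is $c=c(\delta,M,u_0)>0$ with the following property. If $p\le cKa^2$ and $\beta a\ge1/c$, then with probability tending to one
\begin{align*}
G_n(u\le u_0/2)&\ge e^{-C(p,M)W_{n-M}},\\
G_n(u_0/2<u\le u_0)&\le e^{-u_0W_{n-M}}\,G_n(u\le u_0/2).
\end{align*}
\item[(c)] There is an absolute $\eps_1>0$ such that, for all $\sigma$ and $\beta$, if $p\ge1024Ka^2$ then almost surely $G_n(|m|_\infty\ge1-\eps_1)\le e^{-\eps_1N/4}$ for large $n$.
\end{itemize}
\end{theorem}

Part (b) is a positive-noise version of retrieval by energy barriers \cite{Newman}. It implies that Glauber dynamics started from $G_n(\,\cdot\mid u\le u_0/2)$ leaves that set within $T$ updates with probability at most $Te^{-u_0W_{n-M}}$. Indeed, the first exit lands in $\{u_0/2<u\le u_0\}$, and the law at each step is at most $G_n/G_n(u\le u_0/2)$. Part (c) also rules out accurate parallel retrieval, because the law of a community has density $e^{o(N)}$ with respect to $G_D$.

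\begin{theorem}\label{T2}
\begin{itemize}
\item[(a)] If $p\le2$, then $\rho\to1$ as $\beta\to\infty$, for all $\sigma$ and $K$.
\item[(b)] Let $\sigma\ge3/4$, $p\ge3$ and $\rho_0>0$. There is $\eps=\eps(\sigma,p,\rho_0)>0$ such that, for all $K$ and $\beta$, $\rho\ge\rho_0$ implies $r\ge\rho+\eps$. In particular there is no pure serial phase. Moreover $\sup_{K,\beta}\rho<1$.
\end{itemize}
\end{theorem}

Together the two theorems give
\[
\sup_{K,\beta}\rho=1\quad\Longleftrightarrow\quad \sigma<3/4\ \text{ or }\ p\le2 .
\]
In Sections 2 and 3, $C$ denotes an absolute constant unless a dependence is displayed.

\section{Insights from free-energy bounds}

We will sum errors over all levels by means of the following fact.

\begin{lemma}\label{LLN}
For each $l$, let $V_B\ge0$ be i.i.d.\ over the level-$l$ blocks, with mean at most $v_l$, and let $\bar V_{l,n}$ be their average in $B_n$. If $\sum_l\sqrt{v_l}<\infty$, then $\limsup_n\sum_{l\le n}\bar V_{l,n}\le\sum_lv_l$ almost surely.
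\end{lemma}

\begin{proof}
The maximal inequality for reverse martingales gives $\PP(\sup_n\bar V_{l,n}>\sqrt{v_l})\le\sqrt{v_l}$. By Borel--Cantelli, $\sup_n\bar V_{l,n}$ is almost surely summable in $l$. Apply the strong law at each level and dominated convergence.
\end{proof}

\subsection{A ferromagnetic test case: one or two patterns}

\begin{proof}[Proof of Theorem \ref{T2}(a)]
For $p=2$, call $\xi_i^1\xi_i^2$ the type of $i$; for $p=1$ there is a single type. In the variables $\xi_i^1S_i$ the system consists of one ferromagnet for each type, and different types do not interact. Two sites of equal type whose first common block of positive level has level $l$ are coupled with strength at least $b_l/L_l$. The random-cluster representation therefore dominates independent percolation with edge probabilities $\tanh(\beta b_l/L_l)$ \cite{Grimmett}.

In a level-$1$ block, let $V_B$ be the fraction of sites outside a largest cluster of their type. Its mean tends to $0$ as $\beta\to\infty$. At level $l\ge2$, choose for each type a largest cluster in each half of $B$, of sizes $g\le g'$. They fail to be joined by an edge with probability at most $e^{-\beta b_lg^2/L_l}$. Let $V_B$ be the sum of $g/L_l$ over the types for which this happens. Since $xe^{-Ax^2}\le A^{-1/2}$, we have $\E V_B\le2W_l^{-1/2}$.

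The fraction of $B_n$ outside the largest cluster of each type is at most $\sum_l\bar V_{l,n}$. By Lemma \ref{LLN} this is eventually at most some $\eps(\beta)$, with $\eps(\beta)\to0$. The variables $\xi_i^1S_i$ are constant on clusters, and $N|m|_\infty$ is the sum over types of $|\sum\xi_i^1S_i|$. Hence $\rho\ge1-2\eps(\beta)$.
\end{proof}

\subsection{Two-sided bounds for many patterns}

Let $\zeta$ be uniform on $\{\pm1\}^p$ and let $\cZ=\{\E[\zeta\varphi(\zeta)]:|\varphi|\le1\}$. This convex set has support function $h\mapsto\E|h\cdot\zeta|$. Hence $\cM\subset\cZ$, and by the law of large numbers all possible overlaps of a large block lie within $o(1)$ of $\cZ$. Part (i) below is a weak form of the Friedgut--Kalai--Naor theorem \cite{FKN}.

\begin{lemma}\label{geom}
Let $m\in\cZ$.
(i) If $|m|^2\ge1-\eps$, then $|m|_\infty\ge1-C\sqrt\eps$.
(ii) If $m^1=1-v$, then $|m^\nu|\le v$ for $\nu\ne1$. If also $v\le1/9$, then $|m|^2\le1-v$ and $|m-\e_1|^2\le v$.
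\end{lemma}

\begin{proof}
(i) With $X=m\cdot\zeta$ we have $|m|^2\le\E|X|\le|m|$, so $\E(|X|-1)^2\le\eps$. By the Cauchy--Schwarz and Khintchine inequalities,
\[
2|m|^2(|m|^2-|m|_\infty^2)\le\operatorname{Var}X^2\le\sqrt\eps\,\|(|X|+1)^3\|_2\le C\sqrt\eps .
\]
(ii) The function $\psi=1-\zeta^1\varphi$ takes values in $[0,2]$ and has mean $v$, and $m^\nu=-\E[\zeta^1\zeta^\nu\psi]$. So $|m^\nu|\le v$. A Rademacher sum of variance one has fourth moment at most $3$, so H\"older's inequality gives $\sum_{\nu\ne1}(m^\nu)^2\le\sqrt3\|\psi\|_{4/3}^2\le\sqrt6\,v^{3/2}$. Finally $v+\sqrt{6v}\le1$.
\end{proof}

Let $\Xi$ be the $L\times p$ pattern matrix of a block of size $L$, and define the operator norms $\Theta_B=\|L^{-1}\Xi^T\Xi-I\|$ and $\Theta'_B=L^{-1}\|\Xi\Xi^T-pI\|$. The covariance estimate for matrices with independent sub-Gaussian rows \cite[Theorem 4.6.1]{V}, applied to $\Xi$ and $\Xi^T$, gives the $L^2$ bounds
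\begin{equation}\label{RM}
\|\Theta_B\|_2\le C(\sqrt{p/L}+p/L),\qquad \|\Theta'_B\|_2\le C(1+\sqrt{p/L}).
\end{equation}
Since $|m_B|^2\le\min(1+\Theta_B,\ p/L+\Theta'_B)$, it follows that
\begin{equation}\label{maxm}
\E\max_S|m_B|^2\le1+p/L+C\sqrt{p/L}.
\end{equation}

For the rest of this section assume $\sigma\le3/4-\delta$, $\lambda:=p/(Ka^2)\le1/5$ and $\beta a\ge1$. Put $\phi(x)=\sqrt{x\log(e/x)}$ and $l_0=\lceil1/\alpha\rceil$. For $l\ge l_0$ we have $a\le2l$, and hence $p/L_l=\lambda a^22^{-l}\le1$. For a block $B$ of such a level, with $L=L_l$, let $\cN$ be a $\sqrt{p/L}$-net of the unit ball of $\mathbb R^p$ with at most $(3\sqrt{L/p})^p$ points. Define
\begin{gather*}
F_B(h)=\log\sum_Se^{\beta(-H_B+Lh\cdot m_B)},\qquad X_B=\sup_{|h|\le t_l}|F_B(h)-\E F_B(h)|,\\
\Delta_B=2X_B+\log|\cN|+\beta t_lL\big(\Theta_B+p/L\big).
\end{gather*}

\begin{lemma}\label{conc}
We have $\E\Delta_B\le C\beta a^2L\,\phi(p/L)$. For $n>l$,
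\begin{equation}\label{sand}
G_n\Big(\exp\Big\{\frac{\beta N}2\sum_{j=l+1}^nb_j(q_l-q_j)\Big\}\Big)\le\exp\sum_B\Delta_B,
\end{equation}
where the sum is over the level-$l$ blocks of $B_n$.
\end{lemma}

\begin{proof}
Regard $\xi$ as a vector in $\mathbb R^{Lp}$. Then $-H_B=\frac12\langle\xi,Q_S\xi\rangle$ with $0\le Q_S\le a$, so $F=F_B(h)$ is convex in $\xi$. By spin-flip symmetry $F\ge\beta\max_S(-H_B)$. Therefore, for $|h|\le t_l$,
\[
|\nabla_\xi F|\le\sqrt{2\beta aF}+\beta a\sqrt L .
\]
Thus $T=\sqrt{F+\beta aL}$ is $\sqrt{\beta a}$-Lipschitz and has convex sublevel sets. For such functions of independent signs, Talagrand's inequality \cite{Tal} gives
\[
\PP(|T-\operatorname{Med}T|\ge x)\le4e^{-x^2/(16\beta a)}.
\]
By \eqref{maxm}, $(\operatorname{Med}T)^2\le2\E T^2\le C\beta a^2L$. Write $\phi=\phi(p/L)\le1$, so that $\log(2|\cN|)\le CL\phi^2$. A union bound gives $\E\max_{h\in t_l\cN}|T-\operatorname{Med}T|^2\le C\beta aL\phi^2$, and hence $\E\max_{h\in t_l\cN}|F-\E F|\le C\beta a^2L\phi$. The function $F_B$ is $\beta L\sqrt{1+\Theta_B}$-Lipschitz in $h$, so passing from the net to the ball costs at most $C\beta aL\phi$ in mean. The other terms of $\Delta_B$ obey the same bound by \eqref{RM}.

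For \eqref{sand}, put $t=t_l-t_n$ and $Y_B(y)=F_B(ty)-\beta tL|y|^2/2$. Let $y_*$ maximize $\E Y_B$ on $\cN$. The left side of \eqref{sand} equals
\[
Z_{B_n}^{-1}\prod_B\sum_Se^{\beta(-H_B+tL|m_B|^2/2)} .
\]
Since $q_j\ge2y_*\cdot m_{B_n}-|y_*|^2$, we have $Z_{B_n}\ge\prod_Be^{Y_B(y_*)}$. This is the trial-field bound of \cite{CBG,source}, used only above level $l$. In the other direction, $\frac12\operatorname{dist}(m_B,\cN)^2\le\Theta_B+p/L$, so
\[
\tfrac12|m_B|^2\le\max_{y\in\cN}\big(y\cdot m_B-\tfrac12|y|^2\big)+\Theta_B+p/L .
\]
As $\max_{\cN}Y_B\le Y_B(y_*)+2X_B$, each factor of the product is at most $e^{Y_B(y_*)+\Delta_B}$.
\end{proof}

\subsection{Serial retrieval}

Following Dyson \cite{Dyson}, we bound the loss of $q_l$ from one level to the next. Put $\tau_R=2\sum_{j>R}j2^{-\alpha(j-1)}$, which tends to $0$ as $R\to\infty$.

\begin{proposition}\label{tail}
Let $q_*=1-C(\delta)\big(\phi(\lambda)+1/(\beta a)\big)$, with $C(\delta)$ large enough. For all $x,A>0$ and $R\ge0$, almost surely for large $n$,
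\[
G_n(q_{n-R}<q_*-x-A\tau_R)\le3e^{-AW_n}.
\]
\end{proposition}

\begin{proof}
Compare with the configuration $S=\xi^1$. Outside a set of Gibbs probability at most $(2/e)^N$,
\[
\sum_{l\le n}b_lq_l(S)\ge\sum_{l\le n}b_lq_l(\xi^1)-2/\beta .
\]
Let $\bar q_l\ge1$ be the average of $\max_S|m_B|^2$ over the level-$l$ blocks. We have $\E q_l(\xi^1)=1+(p-1)/L_l$. By \eqref{maxm} and the strong law, such configurations satisfy
\[
(1-q_{l_0})\sum_{l=l_0}^nb_l\le\sum_{l\le n}b_l(\bar q_l-q_l)\le C\sqrt{p/K}+2/\beta+o(1).
\]
Since $\sum_{l\ge l_0}b_l\ge a/2$, this gives $q_{l_0}\ge1-C(\sqrt\lambda+1/(\beta a))-o(1)$.

For $l\ge l_0$ put $V_B=2\Delta_B/(\beta b_{l+1}L_l)$. Lemma \ref{conc}, $a\le2l$ and $\alpha\le1/2-2\delta$ give
\[
\E V_B\le Ca^22^{\alpha l}\phi(\lambda a^22^{-l})\le Cl^42^{-2\delta l}\phi(\lambda).
\]
Keep only the first term of the sum in \eqref{sand}. Markov's inequality gives, with $j=n-l$,
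\[
G_n\big(q_l-q_{l+1}>\bar V_{l,n}+2Aj2^{-\alpha(j-1)}\big)\le e^{-AjW_n}.
\]
Sum over $l_0\le l<n-R$ and apply Lemma \ref{LLN}.
\end{proof}

Taking $R=0$ and $x,A$ small, Lemma \ref{geom}(i) yields $\rho\ge1-C\sqrt{1-q_*}$. This proves Theorem \ref{T1}(a).

\subsection{Parallel retrieval}

\begin{proof}[Proof of Theorem \ref{T1}(b)]
Put $n'=n-M$, $W=W_{n'}$ and $J=50(M+1)2^M$, and let $u_0\le2^{-J}/10$. Choose $c$ so that $q_*>1-u_0/10$ and $\rho>1-u_0/6$. All statements below hold with probability tending to one. Since $2-2\sigma>1/2$, Lemma \ref{conc} shows that $\Delta_B=o(W)$ for the blocks of level $n'-R$, for any fixed $R$.

First consider an isolated community $D$. Some signed coordinate vector $\e$ satisfies $G_D(e^{Wm\cdot\e})\ge e^{W(1-u_0/6)}/(4p)$. The logarithm of the left side is $F_D(b_{n'}\e)-F_D(0)$, and $\E F_D(b_{n'}\e)$ does not depend on $\e$. Since $X_D=o(W)$, we get $G_D(e^{Wm\cdot\e_D})\ge e^{W(1-u_0/3)}$. As $m\cdot\e_D\le1$, this forces
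\begin{equation}\label{low}
G_D(u_D\le u_0/2)\ge e^{-u_0W/2}.
\end{equation}

Next, by Proposition \ref{tail}, fix $R\ge J$ so that $G_D(q_{n'-R}<1-u_0/8)\le3e^{-JW}$. If $u_0/2<u_D\le u_0$, every block $B\subset D$ of level $j>n'-J$ has $1-m_B\cdot\e_D\le2^Ju_0\le1/10$. Lemma \ref{geom}(ii) then gives $q_j\le1-u_D+o(1)$. So, unless $q_{n'-R}<1-u_0/8$, these $J$ levels contribute at least $Ju_0W/8$ to the exponent in \eqref{sand}, applied in $D$ with $l=n'-R$. Hence
\begin{equation}\label{up}
G_D(u_0/2<u_D\le u_0)\le e^{-Ju_0W/10}.
\end{equation}

Finally, $G_n$ is the product of the $G_D$ tilted by $\exp(\frac12\beta N\sum_{j>n'}b_jq_j)$. This exponent lies in $[0,pM2^MW]$, so \eqref{low} gives the first claim. On $\{u\le u_0\}$, Lemma \ref{geom}(ii) gives $|m_D\cdot m_{D'}-\e_D\cdot\e_{D'}|\le4u_0$ for all $D,D'$. The exponent therefore varies there by at most $4M2^Mu_0W$. By \eqref{low} and \eqref{up}, the ratio in the second claim is at most
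\[
2^M\exp\{u_0W(-J/10+4M2^M+2^{M-1})\}\le e^{-u_0W}.\qedhere
\]
\end{proof}

\section{Insights from local fields}

We now make the signal-to-noise comparison of \cite{source} uniform over a neighborhood of a pattern.

\begin{proof}[Proof of Theorem \ref{T1}(c)]
Put $\Lambda=\frac1{16}\sqrt{p/K}\ge2a$, and fix $l_1\ge1$ with $pt_{l_1}\le1$. Up to an error of at most $1$, the field on neuron $i$ is $h_i(S)=\sum_{l=1}^{l_1}b_l(A_lS)_i$, where $A_l$ is block diagonal with blocks $L_l^{-1}(\Xi\Xi^T-pI)$.

The quantity $\xi_i^1h_i(\xi^1)$ is a signal, at most $a$, plus a noise. Given $\xi_i$, the noise is a Rademacher sum. The level-$1$ block of $i$ alone shows that its variance is at least $(p-1)K/(4K)^2\ge8\Lambda^2$. By symmetry and the Paley--Zygmund inequality, the noise is at most $-2\Lambda$ with probability at least $1/24$. By the strong law over level-$l_1$ blocks, this eventually happens at $N/25$ sites or more.

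If $m^1(S)\ge1-\eps$, then $|S-\xi^1|^2\le2\eps N$. The Cauchy--Schwarz inequality, \eqref{RM} and the strong law give, for all such $S$ at once,
\[
|h(S)-h(\xi^1)|_1\le\sum_{l\le l_1}b_l\Big(\sum_BL_l\Theta_B'^2\Big)^{1/2}\sqrt{2\eps N}\le C\Lambda\sqrt\eps\,N .
\]
So the field changes by more than $\Lambda$ at no more than $C\sqrt\eps N$ sites. Note that $a+1-\Lambda\le0$. For a small absolute $\eps\le1/100$, every such $S$ therefore has at least $N/50$ sites where $S_i=\xi_i^1$ and a flip does not increase the energy.

Let $g_j$ be the Gibbs mass at Hamming distance $j\le\eps N/2$ from $\xi^1$. Counting these flips gives $(N/50)g_j\le(j+1)g_{j+1}$, so $g_{j+1}\ge2g_j$. Hence $G_n(m^1\ge1-\eps/2)\le4\cdot2^{-\eps N/4}$. Sum over patterns and signs, and take $\eps_1=\eps/2$.
\end{proof}

\section{Insights from the Imry--Ma argument}

The proof of Theorem \ref{T2}(b) has three steps. First, for $\sigma\ge3/4$, relabeling the patterns inside a block cannot change the averaged free energy of a state. Second, if the state retrieves pattern $1$, the surroundings of a block resist switching to another pattern. Third, for $p\ge3$ we construct a block whose free energy in such surroundings does depend on the labels.

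Put $w_l=aW_l$ and $\theta=(2^\alpha-1)/(2^{1+\alpha}-1)\le1/3$. Summing the levels in \eqref{H}, the terms of $-\beta H$ that involve $B_l$ in infinite volume are
\begin{equation}\label{cav}
-\beta H_{B_l}+w_l\Big(\frac\theta2|m_{B_l}|^2+m_{B_l}\cdot y_l\Big),\qquad y_l=\theta\sum_{j\ge l}2^{-\alpha(j-l)}m_{C_j}.
\end{equation}
The coefficients in $y_l$ add up to $1-\theta$. Let $Z_l(\zeta,y)$ be the partition function of \eqref{cav} when the patterns in $B_l$ are $\zeta$ and $y_l=y$.

\subsection{Infinite-volume states}

For each $x>0$ there is $\kappa>0$ such that, for large $l$, with probability at least $1-e^{-\kappa L_l}$,
\begin{equation}\label{LD}
G_{B_l}(\operatorname{dist}(m,\cM)\ge x)\le e^{-\kappa L_l}.
\end{equation}
Indeed, by compactness this set of overlaps is covered by finitely many half-spaces $h\cdot m\ge f(h)-f(0)+\kappa_h$ with $\kappa_h>0$. Apply Chernoff's bound to each, and the bounded-differences inequality to the two free energies involved. In particular $\rho\le\max_{z\in\cM}z^1\le r$.

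\begin{lemma}\label{state}
Let $z$ be an extreme point of $\cM$. There are random probability measures $\omega$ on $\{\pm1\}^{\mathbb N}$ and $\pi_l$ on $[-1,1]^p$ with the following properties.
\begin{itemize}
\item[(i)] $\pi_l$ is independent of the patterns in $B_l$, and the $\omega$-law of $(S_{B_l},y_l)$ is proportional to $G_{B_l}(S)\,e^{w_l(\theta|m|^2/2+m\cdot y)}\,\pi_l(dy)$.
\item[(ii)] The law of $(\xi,\omega)$ is invariant under exchanging the halves of any block. Almost surely, $m_{B_l}\to z$ with $\omega$-probability one.
\item[(iii)] If $\sigma\ge3/4$, then $\Psi_l(\zeta)=\E\log\int Z_l(\zeta,y)\pi_l(dy)$ satisfies $\Psi_l(g\zeta)=\Psi_l(\zeta)$ for every permutation $g$ of the pattern labels.
\end{itemize}
\end{lemma}

\begin{proof}
An extreme point of $\partial f(0)$ is a limit of gradients $\nabla f(h_k)$ with $h_k\to0$ \cite[Theorem 25.6]{Rock}. By convexity we can choose $n_k\to\infty$ so that the Gibbs measures of $B_{n_k}$ with stimulus $h_k$ have disorder-averaged overlap tending to $z$. Set the spins outside $B_{n_k}$ equal to $+1$. The terms involving $B_l$ then differ from \eqref{cav} by a uniform $o(1)$ as $k\to\infty$. Take the law of $y_l$ with these terms deleted, and pass to a subsequential weak limit of the joint law of the patterns, the Gibbs measure and these cavity laws. This gives (i) and the invariance in (ii).

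It follows that the $\omega$-law of any level-$l$ block $B$ satisfies
\begin{equation}\label{dens}
\omega|_B\le e^{3pw_l}G_B .
\end{equation}
By invariance, $m_{B_l}$ is a reverse martingale with mean $z$ under $\E\omega$. Its limit lies in $\cM$ by \eqref{LD} and \eqref{dens}, since $w_l=o(L_l)$. As $z$ is extreme, the limit is $z$.

Part (iii) is the Aizenman--Wehr argument \cite{AW}. Let $\Gamma_l(\zeta)=\Psi_l(\zeta)-\Psi_l(g\zeta)$. It is the limit of the conditional mean, given the patterns $\zeta$ in $B_l$, of the difference between the finite-volume log partition functions for $\xi$ and $g\xi$. Hence $\E\Gamma_l=0$, and $\E[\Gamma_n\mid\xi_B]=\Gamma_l(\xi_B)$ for each level-$l$ block $B\subset B_n$. With $v_l=2^{-l}\E\Gamma_l^2$, orthogonality gives
\[
2^{-n}\,\E\Big(\Gamma_n-\sum_B\Gamma_l(\xi_B)\Big)^2=v_n-v_l .
\]
Since $H_{B_n}$ is unchanged by $g$, we have $|\Gamma_n|\le3pw_n$, which is $O(2^{n/2})$ for $\sigma\ge3/4$. So $v_l$ increases to a finite limit $v$. The central limit theorem for the sum, followed by $l\to\infty$, shows that $2^{-n/2}\Gamma_n$ converges in law to a Gaussian of variance $v$. These variables are uniformly bounded, so $v=0$. Every $\zeta$ has positive probability, so $\Gamma_l\equiv0$.
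\end{proof}

\begin{lemma}\label{typ}
Suppose $\rho>0$, and let $z$ be an extreme point of $\cM$. For every $x>0$, with probability tending to one,
\[
G_{B_l}(|m-z|\le x)\ge\exp\big\{-w_l\big(\tfrac12(|z|^2-\rho^2)+x\big)\big\}.
\]
In particular $|z|\ge\rho$.
\end{lemma}

\begin{proof}
Suppose the inequality fails with probability bounded below along a subsequence. Let $0<x'<\min(x,\rho)$. Along a further subsequence and for a fixed $\mu$, with probability bounded below it fails and also $G_{B_l}(m^\mu\ge\rho-x')\ge1/(4p)$. For fixed $R$, by independence, all $2^R$ level-$l$ blocks of $B_{l+R}$ have both properties with probability bounded below.

Let $E$ be the event that all these blocks have overlap within $x'$ of $z$. Compare it with the event that all have $m^\mu\ge\rho-x'$. The levels $l+1,\dots,l+R$ favor $E$ by a factor at most
\[
\exp\big\{\tfrac122^Rw_l(1-2^{-\alpha R})\big((|z|+x')^2-(\rho-x')^2\big)\big\}.
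\]
For $x'$ small and $R$ large, this gives $G_{B_{l+R}}(E)\le(4p)^{2^R}e^{-x2^Rw_l/2}$. Take $R$ so large that also $3pw_{l+R}\le x2^Rw_l/4$. Then \eqref{dens} gives $\omega(E)\to0$ on an event of probability bounded below. But $\E\omega(E)\to1$ by Lemma \ref{state}(ii).
\end{proof}

\subsection{Stability of the surroundings}

From now on let $\sigma\ge3/4$ and $p\ge3$, and suppose that $\rho\ge\rho_0$ and $r<\rho+\eps$. We derive a contradiction for small $\eps$. The constants $c,C$ and those in $O(\cdot)$ now depend only on $\sigma,p,\rho_0$. How large a level has to be may depend on all parameters.

Let $z$ be an extreme point of $\cM$ maximizing $z^1$, so that $|z-r\e_1|_1\le2\eps$, and let $\omega,\pi_l$ be as in Lemma \ref{state}. Define
\[
\mathcal O=\{|m|_1\le r+\eps\},\qquad U_\mu=\{m:\min_\pm|m\pm r\e_\mu|_1\le5\eps\},
\]
and $d_B(\mu)=-w_l^{-1}\log G_B(m\in U_\mu)$ for a level-$l$ block. By spin-flip symmetry the two halves of $U_\mu$ have equal $G_B$-mass. A point of $\mathcal O$ with $|m^\mu|\ge\rho-\eps$ lies in $U_\mu$. So \eqref{LD} and the definition of $\rho$ give, almost surely for large $l$,
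\begin{equation}\label{as}
\min_\mu d_{B_l}(\mu)\le\eps,\qquad G_B(\mathcal O^c)\le e^{-\kappa L_l}\quad\text{for }B=B_l,C_l .
\end{equation}
Call $B$ \emph{typical} if $\max_\mu d_B(\mu)\le C\eps$ and $G_B(\mathcal O^c)\le e^{-\kappa L_l}$. By Lemma \ref{typ}, applied to the permutations of $z$, a large block is typical with probability tending to one.

Put $v=\rho_0/40$, $\eta=v^2$ and
\[
\chi_l(\mu)=w_l^{-1}\log\int e^{w_lr|y^\mu|}\pi_l(dy).
\]
Call level $l$ \emph{soft} if $\chi_l(\mu)\ge\chi_l(1)-\eta$ for some $\mu\ne1$. This event is independent of the patterns in $B_l$.

\begin{lemma}\label{stiff}
If $\eps$ is small enough, then $\liminf_l\PP(l\text{ is soft})=0$.
\end{lemma}

\begin{proof}
Suppose that $\PP(l\text{ is soft})\ge\kappa'>0$ for all large $l$. By Lemma \ref{state}(i),
\begin{equation}\label{ratio}
\omega(m_{B_l}\in U_\mu)\ \text{ is proportional in $\mu$ to }\ e^{w_l(\chi_l(\mu)-d_{B_l}(\mu)+O(\eps))}.
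\end{equation}

We first show that blocks with a marked preference occur only finitely often. Let $\tau$ be the first $l\ge k$ with $\max_\mu d_{B_l}(\mu)>3\eta$ and $\min_\mu d_{B_l}(\mu)\le\eps$. The event $\{\tau=l\}$ depends only on the patterns in $B_l$ and is invariant under permuting their labels. Given this event, with probability at least $\kappa'/p^2$ there is $\mu\ne1$ with
\[
\chi_l(\mu)\ge\chi_l(1)-\eta,\qquad d_{B_l}(\mu)\le\eps,\qquad d_{B_l}(1)>3\eta .
\]
In that case \eqref{ratio} gives $\omega(m_{B_l}\notin U_1)\ge1/2$. Hence
\[
\frac{\kappa'}{2p^2}\,\PP(\tau<\infty)\le\E\omega(m_{B_l}\notin U_1\text{ for some }l\ge k),
\]
and the right side tends to $0$ as $k\to\infty$ by Lemma \ref{state}(ii). With \eqref{as}, we conclude that almost surely $\max_\mu d_{B_l}(\mu)\le3\eta$ for all large $l$.

Next we use a Peierls bound. Fix such a realization and a large $k$. By \eqref{dens} and \eqref{as}, outside $\omega$-probability $e^{-\kappa L_k/2}$ all $m_{B_j}$ and $m_{C_j}$ with $j\ge k$ lie in $\mathcal O$. If moreover $m^1_{B_k}<r-v$, let $l\ge k$ be the last level with $m^1_{B_l}<r-v$. For $j\ge l$,
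\[
m^1_{C_j}=2m^1_{B_{j+1}}-m^1_{B_j}\ge r-2v-\eps .
\]
So for $\eps\le v/2$ we have $y_l^1\ge24v$ and $|y_l^\mu|\le3v$ for $\mu\ne1$. For such $y$, every $m\in\mathcal O$ with $m^1<r-v$ satisfies
\[
m\cdot y\le(r-v)y^1+3v(v+\eps)\le ry^1-19\eta .
\]
Compare with the positive half of $U_1$, which has $G_{B_l}$-mass at least $\frac12e^{-3\eta w_l}$. Given $y_l=y$, the probability of these $m$ is at most $e^{-15\eta w_l}$. Summing over $l\ge k$ gives
\[
\omega(m^1_{B_k}<r-v)\le e^{-10\eta w_k}.
\]

If $k$ is soft, however, \eqref{ratio} gives $\omega(m_{B_k}\in U_\mu)\ge e^{-5\eta w_k}\omega(m_{B_k}\in U_1)$ for some $\mu\ne1$, and the last factor tends to one. So almost surely only finitely many levels are soft, a contradiction.
\end{proof}

\subsection{A block that distinguishes two patterns}

Let $\mathbf1=(1,\dots,1)$. Obtain $\mathbf1^+$ from it by changing the sign of the second coordinate, and $\mathbf1^-$ by changing the sign of the first. Let $R$ be a large constant, let $l\to\infty$ along levels where $\PP(l\text{ is soft})\to0$, and put $k=l-R$.

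Replace the patterns in $B_k$ by $\mathbf1$ on its first half and by $\mathbf1^\pm$ on its second half, and keep the rest of $B_l$ random. Write $Z^\pm(y)$ for the resulting $Z_l$. The two replacements differ by exchanging labels $1$ and $2$, so Lemma \ref{state}(iii) gives
\begin{equation}\label{zero}
\E\log\frac{\int Z^+d\pi_l}{\int Z^-d\pi_l}=0 .
\end{equation}
They have the same $H_{B_k}$, so the logarithm is always $O(w_k)$. Consider the event that $l$ is not soft and that the original blocks $B_l,C_k,\dots,C_{l-1}$ are typical. Its probability tends to one. We show that on this event the logarithm is at least $cw_k$, which contradicts \eqref{zero}.

\medskip\noindent\emph{The relevant fields.}
Since $B_l$ is typical, and replacing $B_k$ changes $\log Z_l$ by a constant plus $O(w_k)$,
\[
\log Z^-(y)=\text{const}+w_lr|y|_\infty+O(w_k+\eps w_l)
\]
uniformly in $y$. For $R$ large and $\eps$ small, the error is at most $\eta w_l/8$. Let
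\[
\mathcal Y=\{y:\ r|y^1|\ge r|y^\mu|+\eta/4\text{ for all }\mu\ne1\}.
\]
Outside $\mathcal Y$ we have $r|y|_\infty\le r|y^\mu|+\eta/4$ for some $\mu\ne1$. As $l$ is not soft, $\mathcal Y^c$ carries at most a fraction $pe^{-\eta w_l/2}$ of $\int Z^-d\pi_l$. It is therefore enough to prove
\begin{equation}\label{point}
Z^+(y)\ge e^{cw_k}Z^-(y)\qquad\text{for }y\in\mathcal Y .
\end{equation}
Both sides are even in $y$, so we assume $y^1>0$.

\medskip\noindent\emph{Reduction to block overlaps.}
Each half of $B_k$ is now a ferromagnet. Let $\mathsf E$ be the expectation under the product of the isolated Gibbs measures of the two halves and of $C_k,\dots,C_{l-1}$. Denote by $s,s'$ the mean spins of the halves, and put $m_j=m_{C_j}$. Up to a common factor, $Z^\pm(y)=\mathsf Ee^{\cH^\pm}$, where
\begin{align*}
\cH^\pm&=\theta w_{k-1}\Big[\frac p2(s^2+s'^2)+(p-2)ss'\Big]+\frac{w_k}2(s\mathbf1+s'\mathbf1^\pm)\cdot y_k+\cH_0,\\
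\cH_0&=\sum_{j=k}^{l-1}w_j\Big(\frac\theta2|m_j|^2+m_j\cdot y_j\Big),\qquad
y_j=\theta\sum_{i=j}^{l-1}2^{-\alpha(i-j)}m_i+2^{-\alpha(l-j)}y
\end{align*}
with the convention that in $\cH_0$ the term $i=j$ is omitted from $y_j$. Drop $2^{-\alpha R}y$ from the second term of $\cH^\pm$. This and the later approximations change the exponents by at most
\[
\mathcal E=C(2^{-\alpha R}w_k+\eps w_l).
\]
Put $x=|s|$ and $x'=|s'|$, and let $\cH^*(x,x')$ be the value of $\cH^+$ at $s=x$, $s'=x'$ and $m_j=r\e_1$ for all $j$. Restricting to $s,s'\ge0$ and to the positive half of $U_1$ for each $m_j$ gives
\begin{equation}\label{plus}
\mathsf Ee^{\cH^+}\ge e^{-\mathcal E}\,\mathsf Ee^{\cH^*}.
\end{equation}

For $\cH^-$, the overlaps outside $\mathcal O$ have probability exponentially small in $L_k$ and are negligible. The function $\cH^-$ is convex in each $m_j$, so within the error $\mathcal E$ it suffices to bound it when every $m_j$ is one of the vertices $\pm r\e_\mu$. Each of its terms is then at most the corresponding term of $\cH^*$. There are three cases.
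\begin{itemize}
\item If $m_{l-1}\ne r\e_1$, the coupling of $m_{l-1}$ to $y\in\mathcal Y$ loses at least $\eta w_k/8$.
\item If $m_{l-1}=r\e_1$ but some $m_j\ne m_{j+1}$, the coupling between these two loses at least $\theta r^2w_k/2$.
\item If all $m_j=r\e_1$, the second term of $\cH^-$ is proportional to $s-s'$. For $ss'>0$ it loses at least $\theta rw_k\min(x,x')$. For $ss'\le0$ the first term loses $2\theta w_{k-1}(p-2)xx'$.
\end{itemize}
The last case is where $p\ge3$ is needed. Since $x,x'\le1$, we obtain
\begin{equation}\label{minus}
\mathsf Ee^{\cH^-}\le e^{\mathcal E}\,\mathsf Ee^{\cH^*-cw_k\min(x,x')^2}.
\end{equation}

\medskip\noindent\emph{The two halves are ordered.}
For pair couplings with $|J_{ij}|\le J'_{ij}$, Ginibre's inequality \cite{Gin} gives $|\langle S_iS_j\rangle_J|\le\langle S_iS_j\rangle_{J'}$. Since $|\xi_i\cdot\xi_j|\le p$, for large $k$ we get
\[
\mathsf Es^2\ge p^{-1}\,\E G_{k-1}(|m|^2)\ge\rho_0^2/(2p).
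\]
Hence $x\ge x_0:=\rho_0/(2\sqrt p)$ with probability at least $x_0^2$. The function $\cH^*$ increases in each variable with slope at least $\theta rw_k/2$, and $x,x'$ are independent. Therefore
\[
\mathsf E\big[e^{\cH^*};\ \min(x,x')<x_0/2\big]\le2x_0^{-2}e^{-\theta rx_0w_k/4}\,\mathsf Ee^{\cH^*}.
\]
With \eqref{plus} and \eqref{minus}, this gives $Z^+(y)\ge e^{cw_k-2\mathcal E}Z^-(y)$, where $c$ does not depend on $R$ or $\eps$. Choose first $R$ large and then $\eps$ small, so that $2\mathcal E\le cw_k/2$. This proves \eqref{point}, and with it the first assertion of Theorem \ref{T2}(b).

For the last assertion, Lemma \ref{typ} shows that each extreme point of $\cM\subset\cZ$ has norm at least $\rho$. Lemma \ref{geom} then gives $r\le1+C\sqrt{1-\rho^2}$. If $\rho$ could approach $1$ as $K$ and $\beta$ vary, $r-\rho$ would approach $0$. This is impossible by the first assertion with $\rho_0=1/2$. \qed

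\section{Conclusions and outlooks}

For slow decay, the scenario of \cite{source} is now a theorem. In the original network $K=1$, the signal-to-noise load $P_c(\sigma)$ has the correct order as $\sigma\downarrow1/2$. Parallel processing by a fixed number of communities changes the guaranteed load only by a constant factor. For $\sigma\ge3/4$ and $p\ge3$, which includes the case $\sigma=0.99$, $p=4$ simulated in \cite{source}, the pure serial phase does not exist in the thermodynamic limit, for any module size.

Some questions remain open. The constants in Theorem \ref{T1}(a) and (c) do not match, and the first deteriorates as $\sigma\uparrow3/4$. Theorem \ref{T2}(b) excludes pure retrieval and highly accurate retrieval, but it does not show that all spontaneous overlaps vanish. We expect that $\cM=\{0\}$ throughout that regime, and we have not proved it.

\end{document}
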